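\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\mA{{\bm A}}\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}
\def\ve{{\bm e}}\def\vr{{\bm r}}\def\vu{{\bm u}}\def\vx{{\bm x}}
\def\E{\mathbb E}\def\Pr{\mathbb P}\def\R{\mathbb R}\def\one{\mathbf 1}

\title{Optimal Parameter-Free Weighted Randomized Kaczmarz for Tall Gaussian Systems with Oblivious Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Weighted randomized Kaczmarz methods sample the equations of a corrupted linear system according to their residual magnitudes. It has been suggested that weights which know nothing about the corruption must converge more slowly than informed ones. We show that there is asymptotically no such loss for $m\times n$ Gaussian systems with $m/n\to\infty$ and $m$ polynomial in $n$, provided the corruption is independent of the matrix and leaves a fixed positive fraction of the equations intact. We construct one weighting function that uses only the dimensions and the current residual magnitudes. Its competitors may know the solution and the corruption and may change their weights at every step, subject to a bound on how concentrated the weights are. Whenever a competitor reaches a fixed relative accuracy in $an$ iterations, our rule does so in $(a+o(1))n$. For a fixed corruption distribution on which the method does not stall, we give the optimal $a$ as an explicit integral. For corruptions drawn from a bounded distribution, the rule converges with no horizon at any corruption fraction below one, eventually at $(2-o(1))\log(m/n)$ times the rate of randomized Kaczmarz on a clean system. Lastly, we show that a one-step trade-off between speed and robustness does exist when the corruption may depend on the matrix.
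\end{abstract}

\section{Introduction}

The randomized Kaczmarz (RK) method \cite{SV} solves an overdetermined linear system by projecting onto one randomly drawn equation at a time. Suppose that some measurements are wrong, so that we observe $\mA\in\R^{m\times n}$ and $\vb=\mA\vx^*+\vc$ with $\vc$ sparse. A single projection can then undo all earlier progress, and the rule that draws the equations becomes the main design choice.

Chen, Cheng, He, Kryshchenko, Chi, Ma and Haddock \cite{GWRK} collected such rules into one framework, generalized weighted randomized Kaczmarz (GWRK). Given the residual $\vr=\mA\vx-\vb$, an iteration draws row $i$ and projects onto it:
\begin{equation}\label{eq:gwrk}
\pi_i\propto f(|r_i|;|\vr|),\qquad \vx^+=\vx-\frac{r_i}{\|\va_i\|^2}\va_i .
\end{equation}
They ask for weighting functions $f$ that need no information about $\vc$, and they prove one-step bounds for several families that favor small residuals. From these bounds and from experiments on Gaussian systems with random corruptions, they infer a trade-off. Weights that know less must be more conservative, and so converge more slowly.

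This leads to our question: \emph{How fast can residual weighting be, and how much of that speed is lost by knowing nothing about the corruption?} We answer both parts for tall Gaussian systems with \emph{oblivious} corruptions, meaning those independent of $\mA$. Asymptotically, nothing is lost. The histogram of the residual magnitudes determines the norm of the current error. Through Stein's identity, it then determines the expected progress from sampling at every residual level. One can therefore sample at the best level without deciding which equations are corrupted.

We fix notation in Section~\ref{sec:notation}, list our contributions in Section~\ref{sec:contrib}, and discuss earlier work in Section~\ref{sec:related}.

\subsection{Notation}\label{sec:notation}

The rows of $\mA$ are $\va_i^\top$, and superscripts denote iterations. The error is $\ve=\vx-\vx^*$ and its Euclidean norm is $\sigma$. We write $Q_\tau(\cdot)$ for the $\lceil\tau m\rceil$th smallest entry of a vector and $\varphi$ for the standard normal density. Throughout,
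\[
N=m/n,\qquad L=\log N .
\]
The \emph{rate} of a sampling distribution $\pi$ at $\vx\ne\vx^*$ is the number $R$ defined by
\[
\E_{i\sim\pi}\|\vx^+-\vx^*\|^2=(1-R/n)\,\|\vx-\vx^*\|^2 .
\]
On a clean tall Gaussian system, RK has rate $1+o(1)$.

A \emph{strategy} chooses a weighting function at each iteration using any information, including $\mA$, $\vx^*$, $\vc$ and the past. Such a strategy could put all its weight on one row that it knows to be clean, so some restriction is needed. List the probabilities as $\pi_{(1)},\dots,\pi_{(m)}$ in order of increasing $|r_i|$, and put $\pi_{(0)}=0$. The \emph{concentration} of $\pi$ is
\[
m\sum_{k=1}^m\big(\pi_{(k)}-\pi_{(k-1)}\big)_+ .
\]
For monotone or unimodal weights this equals $m\max_i\pi_i$. It is at most $1/\tau$ for the threshold $Q_\tau(|\vr|)$, and at most $2e$ for the exponential squared-median weights of \cite{GWRK}. We call weights \emph{admissible} if their concentration is at most $N/L^9$. For example, uniform sampling from any band of at least $nL^9$ consecutive residual magnitudes is admissible. Motzkin's method is not, and the inverse weights of \cite{GWRK} need not be.

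\subsection{Contributions}\label{sec:contrib}

Items 1--4 assume that $\mA$ is Gaussian, $m/n\to\infty$, $m$ is polynomial in $n$, and $\vc$ is oblivious. Items 1--3 also assume that a fixed positive fraction of the equations is clean.
\begin{enumerate}
\item \textbf{A parameter-free rule that matches informed ones.} Algorithm~\ref{alg} is an instance of \eqref{eq:gwrk}. At every point, its rate is at least that of any weighting of bounded concentration, up to $o(1)$ (Theorem~\ref{thm:step}). If a strategy of bounded concentration reaches a fixed relative accuracy in $O(n)$ iterations, our rule needs at most $o(n)$ more (Theorem~\ref{thm:time}(a)).

\item \textbf{The exact iteration complexity of residual weighting.} For a fixed corruption distribution, we give an explicit $\tau$ such that every admissible strategy needs $(\tau-o(1))n$ iterations. Our rule attains this bound unless there is an error level at which all strategies of bounded concentration stall (Theorem~\ref{thm:time}(b)).

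\item \textbf{Global convergence with no horizon.} The rule converges linearly from every starting point if at most $45\%$ of the equations are corrupted. It also does so at any corruption fraction below one, if the corruptions are drawn from a bounded distribution. Its eventual rate is $(2-o(1))L$, which is optimal among admissible weights (Corollary~\ref{cor:global}). Admissible non-increasing weights never exceed rate $2+o(1)$.

\item \textbf{Dense noise.} With one more matrix--vector product per iteration, item 2 holds for every fixed error distribution, sparse or not (Corollary~\ref{cor:dense}).

\item \textbf{A trade-off for adversarial corruptions.} Suppose a weighting function never increases the expected squared error under adversarial corruption of a fraction $\beta$ of the rows. Then its rate on clean tall Gaussian systems is at most $3\log(2/\beta)$ (Proposition~\ref{prop:adv}).
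\end{enumerate}

\subsection{Related Work}\label{sec:related}

\subsubsection{Randomized Kaczmarz method}
Strohmer and Vershynin \cite{SV} proved linear convergence of RK on consistent systems. Rules that favor large residuals are analyzed in \cite{BW,St1,HN}, and the logarithmic gain of greedy selection on Gaussian matrices is discussed in \cite{HN}. These rules are not designed for large corruptions.

\subsubsection{Quantile randomized Kaczmarz methods}
Quantile RK \cite{HNRS,St2} samples below a fixed quantile of the residual magnitudes and tolerates a small fraction of adversarial corruptions. Steinerberger \cite[Sections 2.3 and 4.4]{St2} asks whether it can absorb more than $50\%$ random corruption, and whether other selection probabilities would be faster. Later work treats sampling between two fixed quantiles \cite{BM}, subsampling \cite{CCMW}, streaming \cite{Stream}, lists of trusted rows \cite{SHR} and averaging \cite{SR}. Guarantees in this literature require a quantile compatible with the corruption fraction. The exponential weights of \cite{GWRK} remove that parameter, and the bound proved for them there covers one step and has a horizon term. We know of no earlier optimality result over a class of residual weights. Recovery under overwhelming oblivious corruption is known to be possible by other methods, such as Huber regression \cite{dNS}.

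\subsubsection{Statistical techniques}
Choosing an update to maximize the one-step decrease of the error goes back to Kinouchi and Caticha \cite{KC} in online learning. Our score is an unbiased risk estimate in the sense of Stein \cite{Stein}, and \eqref{eq:gamma} below is Tweedie's formula \cite{Efron}. Feng et al.\ \cite{FKXS} use a related score-matching idea to learn a regression loss. Our estimate of $\sigma$ adapts the Fourier estimator of a null variance due to Jin and Cai \cite{JC}. We window it so that it is accurate at all iterates simultaneously, and we minimize over frequencies so that it works when most equations are corrupted.

\section{An optimal weighting function for corrupt linear systems}

\begin{assumption}\label{ass}
The entries of $\mA$ are i.i.d.\ standard normal, and $m\le n^D$. The entries of $\vc$ are independent of each other and of $\mA$. The average $\mu$ of their laws satisfies $\mu(\{0\})\ge\alpha>0$.
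\end{assumption}

This covers i.i.d.\ corruptions, and also every deterministic $\vc$ with at least $\alpha m$ zeros. Unless stated otherwise, constants $C$ depend only on $\alpha$ and $D$, and $N$ is large in terms of these two numbers. Since $L\le D\log n$, the dimension $n$ is then large too.

Put $z_i=\langle\va_i,\ve\rangle/\sigma$ and $\rho_i=r_i/\sigma=z_i-c_i/\sigma$. Projecting onto row $i$ gives
\begin{equation}\label{eq:proj}
\|\ve^+\|^2=\sigma^2\Big(1-\frac{y_i}{\|\va_i\|^2}\Big),\qquad
y_i=2z_i\rho_i-\rho_i^2=z_i^2-\frac{c_i^2}{\sigma^2}.
\end{equation}
To model a typical row, let $Z$ be standard normal, and let $c$ be an independent draw from $\mu$ multiplied by a random sign. Set $\rho=Z-c/\sigma$ and $Y=2Z\rho-\rho^2$. The random sign does not affect the law of $(|\rho|,Y)$. The density of $\rho$ is the even function $p(r)=\E\varphi(r+c/\sigma)$, and differentiating it gives
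\begin{equation}\label{eq:gamma}
\zeta(r):=\E[Z\mid\rho=r]=-\frac{p'(r)}{p(r)},\qquad
\gamma(r):=\E[Y\mid\rho=r]=-2r\frac{p'(r)}{p(r)}-r^2 .
\end{equation}
Thus $\gamma(r)$ is the rate obtained by sampling at level $r$. The functions $p,\zeta,\gamma$ depend on $\sigma$. For $K\ge1$ we define the benchmarks
\[
G_K(\sigma)=\sup\big\{\E[f(|\rho|)Y]:\ 0\le f\le K,\ \E f(|\rho|)\le1\big\},\qquad
G(\sigma)=\sup_{r\ge0}\gamma(r)\in[0,\infty].
\]

Algorithm~\ref{alg} estimates $\sigma$, scores a family of narrow tent-shaped weights, and returns the best one. We call \eqref{eq:gwrk} with these weights \textbf{Stein-weighted randomized Kaczmarz (SWRK)}. Given the residual, the weights cost $O(mL^3)$ operations.

\begin{algorithm}[ht]
\caption{The SWRK weighting function}\label{alg}
\textbf{Inputs:} the residual magnitudes $|\vr|$ and the dimensions $m,n$.
\begin{enumerate}
\item For $\omega=k/(L^3Q_{1/L}(|\vr|))$ with integers $1\le k\le L^3$, compute
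\[
\Psi(\omega)=\frac1m\sum_{i}e^{-\omega^2r_i^2/(2L^2)}\cos(\omega r_i),
\quad\text{and set}\quad
s^2=(1-L^{-1/2})\min_{\omega:\ \Psi(\omega)\ge N^{-1/4}}\frac{2\log(2/\Psi(\omega))}{\omega^2}.
\]
\item Put $\xi_i=|r_i|/s$ and $w_j(\xi)=(1-|L^2\xi-j|)_+$ for integers $0\le j\le L^3-1$. Call $j$ \emph{eligible} if $\sum_iw_j(\xi_i)\ge nL^9$.
\item With $w_j'$ the right derivative, find an eligible $j$ that maximizes
\[
S_j=\frac{\sum_i\big[(2-\xi_i^2)w_j(\xi_i)+2\xi_iw_j'(\xi_i)\big]}{\sum_iw_j(\xi_i)} .
\]
\end{enumerate}
\textbf{Return} $f(r;|\vr|)=w_j(r/s)$. If any step is undefined, weight only the smallest residual magnitude.
\end{algorithm}

Our first theorem compares single iterations.

\begin{theorem}[Optimal one-step rate]\label{thm:step}
Let Assumption~\ref{ass} hold with $N\ge N_0(\alpha,D)$. With probability at least $1-1/n$ over $(\mA,\vc)$, the following hold for all $\vx\ne\vx^*$ simultaneously.
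\begin{enumerate}
\item[(a)] Every weighting of concentration at most $K\le N/L^9$ has rate $R\le G_K(\sigma)+1/L$.
\item[(b)] The SWRK weights are admissible, and their rate satisfies
\[
R\ \ge\ G_K(\sigma)-C\,\frac{\log(2K)}{\sqrt L}\qquad\text{for every }1\le K\le N/L^{15}.
\]
\end{enumerate}
\end{theorem}

The second theorem compares whole trajectories. In particular, it shows that planning several steps ahead gives a strategy no advantage.

\begin{theorem}[Optimal iteration count]\label{thm:time}
Let Assumption~\ref{ass} hold with $\alpha,D$ fixed and $N\to\infty$. Fix $\varepsilon\in(0,1)$, let $\ve^{(0)}\ne\bm 0$ be deterministic, and let $T$ be the first $t$ with $\|\ve^{(t)}\|\le\varepsilon\|\ve^{(0)}\|$.
\begin{enumerate}
\item[(a)] Fix $K$ and $a$, and allow $\mu$ and $\ve^{(0)}$ to vary with $n$. If some strategy of concentration at most $K$ has $\liminf\Pr(T\le an)>0$, then SWRK has $\Pr(T\le a'n)\to1$ for every $a'>a$.
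\item[(b)] Let $\mu$ and $\sigma_0=\|\ve^{(0)}\|$ be fixed, and put
\[
\tau=\int_{\varepsilon\sigma_0}^{\sigma_0}\frac{2\,d\sigma}{\sigma\,G(\sigma)}\in[0,\infty].
\]
Every admissible strategy has $\Pr(T\le an)\to0$ for each $a<\tau$. If $G>0$ on $[\varepsilon\sigma_0,\sigma_0]$, then $\tau<\infty$ and SWRK has $T/n\to\tau$ in probability. If instead $G$ vanishes somewhere on this interval, then $T/n\to\infty$ in probability for every strategy of bounded concentration.
\end{enumerate}
\end{theorem}

\begin{remark}
The ``hard system'' of \cite{GWRK} has the form $\mu=(1-\beta)\delta_0+\beta\,\mathcal N(0,1)$. With $\varphi_v$ the $\mathcal N(0,v)$ density and $v=1+\sigma^{-2}$,
\[
\gamma(r)=r^2\,\frac{(1-\beta)\varphi(r)+\beta\,\frac{\sigma^2-1}{\sigma^2+1}\,\varphi_v(r)}{(1-\beta)\varphi(r)+\beta\varphi_v(r)} .
\]
While $\sigma>1$, it is best to sample far in the tail, although most rows there are corrupted. Once $\sigma<1$ the far tail is harmful, and any positive maximum of $\gamma$ lies at an intermediate level. Since $\gamma(0)=0$ for every $\mu$, the smallest residuals give almost no progress.
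\end{remark}

\subsection{Supporting Lemmas}

We need three lemmas, and only the last uses the atom of $\mu$ at zero. Write $P_m$ for the empirical law of the pairs $(\va_i,c_i)$ and $P=\mathcal N(0,I_n)\otimes\mu$ for its mean. Put $\eta=L/N$. For $g:\R\to\R$, let $\|g\|_V$ be the sum of $\sup|g|$ and the total variation of $g$.

\begin{lemma}\label{lem:unif}
With probability at least $1-1/n$, the following hold.
\begin{enumerate}
\item[(a)] $\big|\|\va_i\|^2/n-1\big|\le n^{-1/3}$ for all $i$.
\item[(b)] $\sum_i\langle\va_i,\vu\rangle^2\,\one\{|\langle\va_i,\vu\rangle|>L/2\}\le CnL$ for all unit vectors $\vu$.
\item[(c)] For all $\vx\ne\vx^*$, unit vectors $\vu$, intervals $J\subset[0,\infty)$, and functions $g_1,g_2$ with $g_2$ vanishing outside $J\cup(-J)$,
\[
\big|(P_m-P)\big[g_1(\langle\va,\vu\rangle)\,g_2(\rho)\big]\big|\le C\|g_1\|_V\|g_2\|_V\Big(\sqrt{\eta\,P(|\rho|\in J)}+\eta\Big).
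\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the $\chi^2$ tail bound and $m\le n^D$.

For (b), let $F(\vu)$ be the distance from $\mA\vu$ to the cube $[-L/4,L/4]^m$. The sum in (b) is at most $4F(\vu)^2$. For fixed $\vu$, the variable $F(\vu)$ is a $1$-Lipschitz function of a standard Gaussian vector, and $\E F(\vu)^2\le me^{-L^2/32}\le n$. Apply Gaussian concentration on an $N^{-1/2}$-net of the sphere of size at most $(3\sqrt N)^n$, and use $\|\mA\|\le3\sqrt m$. This gives $\sup F\le C\sqrt{nL}$ except with probability $e^{-nL}+e^{-m/2}$.

For (c) we use symmetrization with an offset, as in \cite{LRS}. Let $S$ range over intersections of four halfspaces in $\R^{n+1}$. By the Sauer--Shelah lemma, these sets cut at most $e^{CnL}$ subsets from any $2m$ points. Let $\chi_i=\one_S(\va_i,c_i)$, fix $\delta\in(0,1/2]$ and a sign, and put
\[
W=\sup_S\sum_i\big[\pm(\chi_i-\E\chi_i)-\delta(\chi_i+\E\chi_i)\big].
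\]
By Jensen's inequality, $\E e^{2\delta W}$ does not decrease when $\E\chi_i$ is replaced by an independent copy $\chi_i'$. We may then attach independent random signs to the differences $\chi_i-\chi_i'$. For a fixed pattern of indicators, averaging over these signs gives
\[
\prod_i\cosh\big(2\delta(\chi_i-\chi_i')\big)\,e^{-2\delta^2(\chi_i+\chi_i')}\le1 .
\]
Hence $\E e^{2\delta W}\le e^{CnL}$. Apply Markov's inequality for both signs and all dyadic $\delta\in[\sqrt\eta/2,1/2]$. Except with probability $CLe^{-nL}$, every $S$ satisfies $|P_mS-PS|\le\delta(P_mS+PS)+C\eta/\delta$, and so $|P_mS-PS|\le4\delta PS+2C\eta/\delta$. Optimizing $\delta$ gives
\[
|P_mS-PS|\le C\big(\sqrt{\eta\,PS}+\eta\big).
\]
Finally, $g_k$ is a signed mixture of indicators of intervals, of total mass at most $C\|g_k\|_V$. For $g_2$ the intervals can be taken inside $J$ or $-J$. Integrating the last bound over both mixtures proves (c).
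\end{proof}

From now on we work on the event of Lemma~\ref{lem:unif}. The next lemma collects properties of the model row. We write $\kappa=\log(2K)$ and abbreviate $f(|\rho|)$ to $f$.

\begin{lemma}\label{lem:pop}
\begin{enumerate}
\item[(a)] If $p(r_0)\ge1/N$ and $|r-r_0|\le2L^{-2}$, then $p(r)/p(r_0)\in[\frac12,2]$, $|\zeta(r)|\le C\sqrt L$ and $|\zeta'(r)|\le CL$.
\item[(b)] If $0\le f\le K$ and $\E f\le1$, then $\E[fZ^2]\le2\log K+2$. In particular $0\le G_K\le2\log K+2$. The supremum defining $G_K$ may be restricted to $f$ that vanish where $\gamma\le0$, and these satisfy $\E[f(|Z|^k+|\rho|^k)]\le C_k\kappa^{k/2}$ for $k\ge1$.
\item[(c)] As a function of $\log\sigma^2$, $G_K$ is Lipschitz with constant $C\kappa^2$. Moreover $G_K\uparrow G$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E[e^{Z^2/2}\mid\rho=r]=1/(\sqrt{2\pi}\,p(r))$. As in \cite{JZ}, Jensen's inequality gives $\E[Z^2\mid\rho=r]\le2\log(1/p(r))$. Also $(\log p)'=-\zeta$ and $\zeta'(r)=1-\operatorname{Var}(Z\mid\rho=r)$. The bounds on $\zeta$ and $\zeta'$ therefore hold as long as $p\ge1/(2N)$. Over a distance $2L^{-2}$, they allow $\log p$ to change by only $O(L^{-3/2})$.

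(b) Since $\Pr(Z^2>x)\le e^{-x/2}$, for $x\ge0$ we have
\[
\E[fZ^2]\le x+K\,\E(Z^2-x)_+\le x+2Ke^{-x/2}.
\]
Take $x=2\log K$, and note that $Y\le Z^2$. Splitting at $Z^2=4\kappa$ gives $\E[f|Z|^k]\le C_k\kappa^{k/2}$ in the same way. Because $\E[fY]=\E[f\gamma(\rho)]$, nothing is lost by setting $f=0$ where $\gamma\le0$. Where $\gamma(r)>0$ we have $|r|\le2|\zeta(r)|$. Conditional Jensen then gives $\E[f|\rho|^k]\le2^k\E[f|Z|^k]$.

(c) Take $f$ as in (b), and keep it fixed as a function of the unnormalized residual while $\sigma^2$ changes to $e^b\sigma^2$, where $|b|\le1/10$. Then $\E f$ changes to $\E[f\ell_b]$ and $\E[fY]$ changes to $e^{-b}\E[fY\ell_b]$, where $\ell_b=\exp(-b/2+(1-e^{-b})Z^2/2)$ is the likelihood ratio. By Taylor's theorem,
\[
|\ell_b-1|+|e^{-b}\ell_b-1|\le C|b|(1+Z^2)+Cb^2(1+Z^4)e^{Z^2/16}.
\]
By (b) and Cauchy--Schwarz, $\E f$ increases by at most $C\kappa|b|+C_Kb^2$, and $\E[fY]$ changes by at most $C\kappa^2|b|+C_Kb^2$. After renormalizing $f$, we obtain
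\[
G_K(e^{b/2}\sigma)\ge G_K(\sigma)-C\kappa^2|b|-C_Kb^2
\]
uniformly in $\sigma$. Subdividing an interval into short pieces removes the quadratic term. The limit $G_K\uparrow G$ holds because $\gamma$ is continuous, $\gamma(0)=0$ and $p>0$.
\end{proof}

We now show that the residual magnitudes reveal the norm of the error, even when most of them are corrupted.

\begin{lemma}\label{lem:scale}
For every $\vx\ne\vx^*$, step 1 of Algorithm~\ref{alg} is well defined and $(1-2L^{-1/2})\sigma^2\le s^2\le\sigma^2$.
\end{lemma}

\begin{proof}
For $0\le x\le1$ we have $\alpha x/3\le P(|\rho|\le x)\le x$. Lemma~\ref{lem:unif}(c) then gives $1/(2L)\le Q_{1/L}(|\vr|)/\sigma\le6/(\alpha L)$. So the values $q=\sigma\omega$ form a grid of spacing at most $2L^{-2}$ that reaches at least $\alpha L/7$.

The function $e^{-x^2/(2L^2)}\cos x$ has $\|\cdot\|_V\le CL$, and so do its dilations. Put $v=L^2/(L^2+q^2)$ and $d=c/\sigma$. Lemma~\ref{lem:unif}(c) and a Gaussian integral give
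\begin{equation}\label{eq:psi}
\big|\Psi(\omega)-\sqrt v\,e^{-vq^2/2}M(q)\big|\le N^{-1/3},\qquad
M(q)=\E\big[e^{-(1-v)d^2/2}\cos(vqd)\big].
\end{equation}

Suppose $\Psi(\omega)\ge N^{-1/4}$. Since $|M|\le1$, \eqref{eq:psi} gives $\Psi(\omega)\le2e^{-vq^2/2}$, so $vq^2\le2\log(2/\Psi(\omega))\le L$. Hence $1-v=vq^2/L^2\le1/L$. Every term in the minimum of step 1 is therefore at least $v\sigma^2\ge(1-1/L)\sigma^2$.

It remains to find one good frequency. On $0<q<L$, both $\nu=vq$ and $1-v$ increase with $q$. Also $\int_a^b x^{-1}\cos x\,dx\ge-2$ for all $0<a<b$. By the second mean value theorem, for every $d$,
\[
\int_{L^{1/3}}^{e^{4/\alpha}L^{1/3}}e^{-(1-v)d^2/2}\cos(\nu d)\,\frac{d\nu}{\nu}\ \ge\ -2 .
\]
For $d=0$, which has probability at least $\alpha$, the integral equals $4/\alpha$. The average of $M$ with respect to $d\nu/\nu$ over this range is thus at least $\alpha/2$. So $M(q)\ge\alpha/2$ for some $q$ of order $L^{1/3}$.

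For $q\le L$, differentiation and the bound $|d|e^{-(1-v)d^2/2}\le(1-v)^{-1/2}$ give $|M'(q)|\le CL/q$. The nearest grid point therefore has $M\ge\alpha/3$. At that point, \eqref{eq:psi} yields $\Psi(\omega)\ge(\alpha/5)e^{-q^2/2}\ge N^{-1/4}$, and
\[
\frac{2\log(2/\Psi(\omega))}{\omega^2}\le\sigma^2\Big(1+\frac{2\log(10/\alpha)}{q^2}\Big)\le\sigma^2(1+CL^{-2/3}).
\]
Multiplying both bounds on the minimum by $1-L^{-1/2}$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

\emph{Step 1: the rate of a mixture of bands.} Let $\bar z$ be $z$ clipped to $[-L,L]$, and define
\[
\bar y=(2\bar z\rho-\rho^2)\one\{|\rho|\le L\},\qquad h=2z^2\one\{|z|>L/2\}.
\]
Then $|\bar y|\le3L^2$ and $y\le\bar y+h$. When $|\rho|\le L$, we also have $|y-\bar y|\le h$.

Suppose that $m\pi_i=f(|\rho_i|)$, where $f=\int\one_J\,d\nu(J)$ is a positive mixture of indicators of intervals, of total mass at most $K\le N/L^9$. Then $P_mf=1$ and $\eta K\le L^{-8}$. By Cauchy--Schwarz,
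\[
\int\Big(\sqrt{\eta P(|\rho|\in J)}+\eta\Big)d\nu(J)\le L^{-4}\sqrt{Pf}+L^{-8}.
\]
Integrating Lemma~\ref{lem:unif}(c) against $\nu$ therefore gives
\begin{equation}\label{eq:mass}
Pf=1+O(L^{-4}),\qquad (P_m-P)[f\bar y]=O(L^{-2}).
\end{equation}
Lemma~\ref{lem:unif}(b) gives
\begin{equation}\label{eq:heavy}
\sum_i\pi_ih_i\le\frac Km\,CnL\le CL^{-8},
\end{equation}
and $P[fh]\le K\,P[h]\le L^{-8}$ by the Gaussian tail bound. Together with Lemma~\ref{lem:unif}(a) and \eqref{eq:proj}, these estimates show that
\begin{equation}\label{eq:key}
R\ \le\ \bar R:=n\sum_i\pi_i\frac{\bar y_i+h_i}{\|\va_i\|^2}\ =\ \E\big[fY\one\{|\rho|\le L\}\big]+O(L^{-2}).
\end{equation}
If $f$ vanishes beyond $L$, they also show that $R=\bar R+O(L^{-2})$.

\medskip\emph{Step 2: part (a).} Let $\pi$ have concentration at most $K$. Each set $\{k:m\pi_{(k)}>x\}$ is a union of runs of consecutive indices, and each run corresponds to an interval of residual magnitudes. The number of runs, integrated over $x>0$, is exactly the concentration. So Step 1 applies. The function $f\one\{|\rho|\le L\}/\max(1,Pf)$ is feasible for $G_K$, and $G_K\le2L$. Hence
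\begin{equation}\label{eq:Rbar}
R\le\bar R\le(1+CL^{-4})G_K+CL^{-2}\le G_K+1/L .
\end{equation}

\medskip\emph{Step 3: the scores are accurate.} Put $\theta=s/\sigma$ and $\lambda=\theta^{-2}-1$. By Lemma~\ref{lem:scale}, $0\le\lambda\le3L^{-1/2}$. Let $W_j=w_j(|\rho|/\theta)$. As a function of $|\rho|$, it is supported on an interval $J_j\subset[0,L]$ of length at most $2L^{-2}$. Let
\[
H_j=(2-\xi^2)w_j(\xi)+2\xi w_j'(\xi),\qquad \xi=|\rho|/\theta,
\]
so that $S_j=P_mH_j/P_mW_j$ and $\|H_j\|_V\le CL^3$. Stein's identity $\E[Z\psi(\rho)]=\E\psi'(\rho)$, applied to $\psi(\rho)=\rho W_j$, gives
\[
S_j^*:=\frac{PH_j}{PW_j}=\frac{\E\big[W_j\,(\gamma(\rho)-\lambda\rho^2)\big]}{\E W_j}.
\]

Let $j$ be eligible. Then $f=W_j/P_mW_j$ is unimodal and at most $N/L^9$. It is therefore admissible, and Step 1 applies. By \eqref{eq:mass}, $PW_j=(1+O(L^{-4}))P_mW_j\ge L^9/(2N)$, so $p\ge1/N$ somewhere on $J_j$. Lemma~\ref{lem:pop}(a) then gives $P(|\rho|\in J_j)\le C\,PW_j$, and $|\gamma|\le CL^2$ on $J_j$. By Lemma~\ref{lem:unif}(c),
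\[
|(P_m-P)H_j|\le CL^3\big(\sqrt{\eta\,PW_j}+\eta\big)\le CL^{-1}PW_j .
\]
Thus $|S_j-S_j^*|\le C/L$. By Step 1 and $\lambda\ge0$, the rate of the $j$th tent is at least $S_j^*-C/L$. Provided some $j$ is eligible, the rate of SWRK therefore satisfies
\begin{equation}\label{eq:max}
R\ge\max_{j\text{ eligible}}S_j^*-C/L .
\end{equation}

\medskip\emph{Step 4: some eligible tent is nearly optimal.} Let $\Omega=\{r\ge0:p(r)\ge L^{12}/N\}$. This set is compact, and it contains $0$ because $p(0)\ge\alpha\varphi(0)$. Let $r_*$ maximize $\gamma(r)-\lambda r^2$ on $\Omega$, and call the maximum $\gamma_*\ge0$. Since $\gamma(r_*)\ge0$, we have $r_*\le2|\zeta(r_*)|\le C\sqrt L$.

Choose $j$ with $r_*\in J_j$. By Lemma~\ref{lem:pop}(a), $PW_j\ge L^{10}/(8N)$ and $P(|\rho|\in J_j)\le C\,PW_j$. Lemma~\ref{lem:unif}(c) then shows that $j$ is eligible. On $J_j$, Lemma~\ref{lem:pop}(a) bounds the derivative of $\gamma(r)-\lambda r^2$ by $CL^{3/2}$. Hence
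\begin{equation}\label{eq:near}
S_j^*\ge\gamma_*-CL^{-1/2}.
\end{equation}

It remains to compare $\gamma_*$ with $G_K$. Let $B=\{\gamma(\rho)>0,\ |\rho|\notin\Omega\}$. On $B$, either $|\rho|\le L$ or $|\zeta(\rho)|>L/2$. Since $\zeta(\rho)$ is a conditional expectation of $Z$, it obeys the Gaussian Chernoff bound. So
\[
\Pr(B)\le2L^{13}/N+2e^{-L^2/8}\le3L^{13}/N .
\]
Lemma~\ref{lem:pop}(b), applied to $\one_B\,N/(3L^{13})$, gives $\E[\gamma(\rho)\one_B]\le\E[Z^2\one_B]\le CL^{14}/N$. Now let $K\le N/L^{15}$, and let $f$ be feasible for $G_K$ and vanish where $\gamma\le0$. Then
\[
\E[fY]\le\gamma_*+\lambda\,\E[f\rho^2]+K\,\E[\gamma(\rho)\one_B]\le\gamma_*+C\kappa L^{-1/2}+C/L .
\]
Taking the supremum over $f$ and using \eqref{eq:max} and \eqref{eq:near} proves part (b).\qed

\subsection{Proof of Theorem~\ref{thm:time}}

Put $u_t=\log\|\ve^{(t)}\|^2$ and $I=[u_0-2\log(1/\varepsilon),u_0]$, and regard $G_K$ and $G$ as functions of $u=\log\sigma^2$. If row $i$ is drawn at time $t$, then $u_{t+1}=u_t+\log(1-\Delta_t)$ with $\Delta_t=y_i/\|\va_i\|^2$. We write $\E_t$ for expectation over this draw. We consider times $t\le\min(T,Mn)$, where $M$ is an arbitrary constant.

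\medskip\emph{Lower bound.} Consider a strategy of concentration at most $K\le N/L^9$, where $K$ may depend on $n$. Let
\[
\Gamma=G_K+1/L,\qquad \Phi(u)=\int_u^{u_0}\frac{dv}{\Gamma(v)},\qquad \bar\Delta_t=\frac{\bar y_i+h_i}{\|\va_i\|^2}\ge\Delta_t .
\]
By Lemma~\ref{lem:pop}(c), $1/\Gamma$ is at most $L$ and is $CL^4$-Lipschitz. By \eqref{eq:Rbar}, $\E_t\bar\Delta_t\le\Gamma(u_t)/n$. Since $h_i\le2\|\va_i\|^2$, \eqref{eq:heavy} gives
\begin{equation}\label{eq:second}
\E_t\Big(\frac{|\bar y_i|+h_i}{\|\va_i\|^2}\Big)^2\le\frac{CL^4}{n^2}+\frac{C}{nL^8}\le\frac{C}{nL^8}.
\end{equation}
With probability tending to one, all steps under consideration thus have $|\bar\Delta_t|\le1/2$. For such steps, the monotonicity of $\Phi$ and Taylor's theorem give
\[
\Phi(u_{t+1})-\Phi(u_t)\le\frac{\bar\Delta_t}{\Gamma(u_t)}+CL^4\bar\Delta_t^2 .
\]
The first term has conditional mean at most $1/n$. By \eqref{eq:second}, its centered partial sums form a martingale of total variance $O(L^{-6})$. The sum of the second terms has mean $O(L^{-4})$. By the inequalities of Doob and Markov, $\Phi(u_t)\le t/n+o(1)$ uniformly in $t$, with probability tending to one. Taking $t=T$, we conclude that along any subsequence on which $\Pr(T\le an)$ stays away from zero,
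\begin{equation}\label{eq:lower}
\int_I\frac{du}{G_K(u)+1/L}\le a+o(1).
\end{equation}

\medskip\emph{Upper bound.} Now run SWRK. Fix $K$, and suppose that $G_K\ge g$ on $I$ for a constant $g>0$. In this paragraph constants may depend on $K$ and $g$. By Lemma~\ref{lem:pop}(c), there is a constant $b>0$ such that $G_K\ge g/2$ on $I'=I\cup[u_0,u_0+b]$. Define $\Phi$ as above, but with $\Gamma=\max(G_K,g/2)$.

SWRK only draws rows with $|\rho_i|\le L$, so \eqref{eq:second} bounds $\E_t\Delta_t^2$. When $|\Delta_t|\le1/2$, we have $\Phi(u_{t+1})-\Phi(u_t)\ge\Delta_t/\Gamma(u_t)-C\Delta_t^2$. While $u_t\in I'$, Theorem~\ref{thm:step}(b) gives $\E_t\Delta_t/\Gamma(u_t)\ge(1-o(1))/n$. The same martingale argument shows that, with probability tending to one, $\Phi(u_t)\ge t/n-o(1)$ up to and including the exit time from $I'$. An exit at the top would give $\Phi\le-b/(2\log K+2)$, which is impossible. Choosing $M>|I|/g+1$, we obtain
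\begin{equation}\label{eq:upper}
\frac Tn\le\int_I\frac{du}{G_K(u)}+o(1)\quad\text{with probability tending to one.}
\end{equation}

\medskip\emph{Part (a).} Let $g_n=\min_IG_K$, and let $\ell$ be the Lipschitz constant from Lemma~\ref{lem:pop}(c). Integrating away from the minimizer gives
\begin{equation}\label{eq:log}
\int_I\frac{du}{G_K(u)+1/L}\ge\frac1\ell\log\Big(1+\frac{\ell\,|I|}{2(g_n+1/L)}\Big).
\end{equation}
By \eqref{eq:lower}, $g_n$ is bounded away from zero for large $n$. So \eqref{eq:lower} also holds without the term $1/L$, and \eqref{eq:upper} proves the claim.

\medskip\emph{Part (b).} Since $G_K\le G$, the left side of \eqref{eq:lower} is at least $\int_Idu/(G+1/L)$, which tends to $\tau$. This proves the lower bound for every admissible strategy, including SWRK.

Suppose $G>0$ on $I$. The open sets $\{G_K>0\}$ increase with $K$ and cover $I$, so one of them contains $I$. By dominated convergence, $\int_Idu/G_K\downarrow\tau<\infty$, and \eqref{eq:upper} gives $T/n\to\tau$. If $G$ vanishes somewhere on $I$, then $g_n=0$ for every $K$. For fixed $K$, the right side of \eqref{eq:log} then diverges, so \eqref{eq:lower} fails for every $a$.\qed

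\subsection{Special Cases}

We next consider convergence to arbitrary accuracy, errors that are not sparse, and corruptions that depend on the matrix.

\subsubsection{Convergence without a Horizon}

\begin{corollary}[Global convergence]\label{cor:global}
Let Assumption~\ref{ass} hold with $\vc$ deterministic. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] At most $0.45m$ entries of $\vc$ are nonzero.
\item[(ii)] For some $M>0$ and $\Lambda\ge1$, all $|c_i|\le M$, and at most $\alpha m/2$ entries satisfy $0<|c_i|<M/\Lambda$.
\end{enumerate}
There are $g>0$ and $N_0$, depending only on $\alpha$, $D$ and $\Lambda$, such that for $N\ge N_0$ the following holds with probability at least $1-1/n$ over $\mA$. From every starting point, SWRK satisfies
\[
\E\|\ve^{(t)}\|^2\le(1-g/n)^t\|\ve^{(0)}\|^2,
\qquad\text{and almost surely}\qquad
\|\ve^{(t)}\|^2=O\bigg(\Big(1-\frac{2L-C\sqrt L}{n}\Big)^{t}\bigg)
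\]
as $t\to\infty$. Every admissible strategy satisfies $\E\|\ve^{(t)}\|^2\ge(1-2L/n)^t\|\ve^{(0)}\|^2$.
\end{corollary}

\begin{remark}
Suppose the $c_i$ are i.i.d.\ from a fixed bounded distribution with an atom at zero, however small. Then (ii) holds with probability tending to one, for suitable $\alpha$ and $\Lambda$. For such corruptions, residual weighting reaches every fraction below $100\%$, the possibility that \cite[Question 2]{St2} raises for quantile RK.
\end{remark}

\begin{remark}
Integration by parts in \eqref{eq:gamma} gives $\E[Y\one\{|\rho|\le b\}]\le2\Pr(|\rho|\le b)$ for every $b$. By \eqref{eq:mass} and \eqref{eq:key}, admissible non-increasing weights have rate at most $2+o(1)$ at every point, however they are tuned. SWRK is eventually faster than all of them by a factor of at least $(1-o(1))\log(m/n)$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
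We first bound $G_1$ from below, uniformly in $\sigma$. Take $f=e^{-19\rho^2/2}$ and $d=c/\sigma$. A Gaussian integral gives
\[
\E[fY]=20^{-3/2}\,\E H(d),\qquad H(d)=(1-1.95d^2)e^{-0.475d^2}.
\]
We have $H(0)=1$. The minimum of $H$ is attained at $d^2=1/1.95+1/0.475$ and exceeds $-1.19$. In case (i), it follows that $\E H\ge0.55-0.45\cdot1.19>0.01$.

In case (ii), choose $B=B(\alpha)$ such that $H(d)\ge-\alpha/5$ for $|d|\ge B$. If $\sigma\le M/(\Lambda B)$, then $\E H\ge\alpha-1.19\alpha/2-\alpha/5\ge\alpha/5$. Otherwise $|d|\le\Lambda B$ always. On the event $|\rho|\ge2\Lambda B+1$ we then have $|Z|\ge|d|+1$, and so $Y\ge1$. Taking $f$ to be the indicator of this event gives $G_1\ge\alpha\Pr(|Z|\ge2\Lambda B+1)$.

In both cases $G_1\ge2g$ for all $\sigma$ and some constant $g>0$. Theorem~\ref{thm:step}(b) gives $R\ge g$ at every $\vx\ne\vx^*$, and SWRK does not move from $\vx^*$. This proves the first bound, and the Borel--Cantelli lemma gives $\ve^{(t)}\to\bm0$ almost surely.

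Next suppose that $\sigma\le\sigma_*:=L^{-2}\min_{c_i\ne0}|c_i|$. Consider the band $r_0\le|\rho|\le L$, where $r_0^2=2L-34\log L$. Clean rows give it probability at least $\alpha L^{16}/N\ge L^{15}/N$, and they have $Y\ge r_0^2$ there. Corrupted rows in the band have $|Z|\ge L^2-L$, so they contribute at most $N^{-2}$ to its probability and to $\E|Y|$. Hence $G_K\ge r_0^2-1$ for $K=N/L^{15}$, and Theorem~\ref{thm:step}(b) gives $R\ge2L-C\sqrt L$.

Let $q_t=1-(2L-C\sqrt L)/n$ if $\|\ve^{(t)}\|\le\sigma_*$, and $q_t=1$ otherwise. Then $\|\ve^{(t)}\|^2/\prod_{k<t}q_k$ is a nonnegative supermartingale, so it is almost surely bounded. Only finitely many $q_t$ equal one, which proves the second bound. The last claim follows from Theorem~\ref{thm:step}(a) and Lemma~\ref{lem:pop}(b), which give $R\le2L$.
\end{proof}

\subsubsection{Dense Noise}

If no equation is clean, the residual distribution need not determine $\sigma$, since Gaussian noise looks like additional error. One product with $\mA^\top$ resolves the ambiguity. The estimate below is in the spirit of \cite{Bellec}.

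\begin{corollary}[Dense errors]\label{cor:dense}
Let $\psi$ clip its argument to $[-Q,Q]$, where $Q=Q_{0.5}(|\vr|)$. Replace step 1 of Algorithm~\ref{alg} by
\[
s^2=(1-L^{-1/2})\Big\|\frac2m\mA^\top\psi(\vr)\Big\|^2 .
\]
Then Theorem~\ref{thm:time}(b) holds for every fixed $\mu$, with or without an atom at zero.
\end{corollary}

\begin{proof}
The atom was used only in Lemma~\ref{lem:scale} and to bound $p(0)$ from below. Theorem~\ref{thm:time}(b) needs these two facts only for $\sigma$ in a fixed compact subset of $(0,\infty)$. There, with constants depending on $\mu$ and on this set, $p(0)\ge1/C$. Lemma~\ref{lem:unif}(c) gives $Q\le C\sigma$ and $P(|r|\le Q)=\frac12+O(\sqrt\eta)$. By Stein's identity, $P[\va\,\psi(r)]=P(|r|\le Q)\,\ve$. For a unit vector $\vu$, clip $\langle\va,\vu\rangle$ at $\pm L$ and apply Lemma~\ref{lem:unif}(b) and (c). This gives
\[
\big|(P_m-P)[\langle\va,\vu\rangle\psi(r)]\big|\le CQL\sqrt\eta .
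\]
Hence $\|\frac2m\mA^\top\psi(\vr)\|=\sigma(1+O(L\sqrt\eta))$, and the conclusion of Lemma~\ref{lem:scale} holds.
\end{proof}

\subsubsection{Adversarial Corruptions}

Finally, we show that independence of $\vc$ and $\mA$ cannot be dropped from the one-step comparison, for any weighting function.

\begin{proposition}[Adversarial trade-off]\label{prop:adv}
Fix $\beta\in(0,1)$, and let $\mA$ satisfy the conclusions of Lemma~\ref{lem:unif} for $\vc=\bm0$, with $N$ large in terms of $\beta$ and $D$. Suppose that a weighting function $f(r;|\vr|)$ has nonnegative rate at $\vx\ne\vx^*$ for every $\vc$ with at most $\beta m$ nonzero entries. Then its rate at $\vx$ for $\vc=\bm0$ is at most $3\log(2/\beta)$.
\end{proposition}

\begin{proof}
Let $v_i=nz_i^2/\|\va_i\|^2$, and let $S$ index the $\lfloor\beta m\rfloor$ largest $v_i$. Set $c_i=2\langle\va_i,\ve\rangle$ on $S$ and $c_i=0$ elsewhere. This corruption only flips signs of residuals, so $f$ produces the same distribution $\pi$ as on the clean system. Put $R_0=\sum_{i\notin S}\pi_iv_i$ and $R_1=\sum_{i\in S}\pi_iv_i$. By \eqref{eq:proj}, the clean rate is $R_0+R_1$ and the corrupted rate is $R_0-3R_1\ge0$. The clean rate is therefore at most $\frac43R_0\le\frac43\max_{i\notin S}v_i$. Since $\Pr(Z^2>2\log(2/\beta))\le\beta/2$, Lemma~\ref{lem:unif}(a) and (c) bound this maximum by $\frac94\log(2/\beta)$.
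\end{proof}

By comparison, SWRK has rate $(2-o(1))L$ at every point of a clean system.

\section{Conclusions and Discussion}

On tall Gaussian systems with oblivious corruptions, the speed of admissible residual weighting is governed by one function, the conditional gain $\gamma$ in \eqref{eq:gamma}. This function can be estimated from the residual magnitudes. Prior knowledge of the corruption therefore gives no asymptotic advantage, in the sense of Theorems~\ref{thm:step} and~\ref{thm:time}. In this regime, the slow convergence observed in \cite{GWRK} is not forced by the absence of tuning parameters. A one-step trade-off does appear once the corruption may depend on the matrix, and we make no convergence claim for SWRK in that setting.

\subsection{Future Work}

Our results are asymptotic. The powers of $L$ in Algorithm~\ref{alg} were chosen to keep the proofs short, and they require aspect ratios far beyond those met in practice. A version with wider bands should be developed and tested at moderate $m/n$. It would also be useful to know the best possible error term in Theorem~\ref{thm:step}(b), and whether the lower bound extends to single-row rules such as Motzkin's method. For correlated rows, the norm of the error no longer describes the state of the iteration, so the best weighting may have to plan ahead.

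\end{document}
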